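# SYNCHRONIZING LIFTS OF COMPACT CONNECTED SUBMANIFOLDS FOR NETWORKS WITH A GIVEN SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study projected consensus, the mixing step of decentralized manifold optimization, when the agents start far apart. Its potential can have spurious local minima, and no single embedding of a non-simply-connected manifold removes them on all networks. We show that a lower bound on the spectral gap is enough. For every $\gamma\in(0,1]$, every compact connected smooth submanifold has a finite-dimensional lift on which all second-order critical points are consensual, on every undirected network of any size with gap at least $\gamma$. The lift has reach-to-diameter ratio $\Omega(\sqrt\gamma)$. This order is optimal for every manifold that is not simply connected. On the lift, lazy projected mixing with a tailored shared dither has expected mean-square disagreement $\mathcal O(1/k)$ from every start, uniformly in the network size. With lazy weights and vanishing independent noise, dynamic smoothing with partial gradient tracking keeps its $\mathcal O(\varepsilon^{-3})$ complexity from every start, with network-dependent constants and exact projections onto the lift.

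## 1 INTRODUCTION

In decentralized manifold optimization, $n$ agents cooperate over a network to solve

$$\min_{x_i\in\mathcal M,\ x_1=\cdots=x_n}\ \frac1n\sum_{i=1}^n\big(f_i(x_i)+h(x_i)\big),\tag{1.1}$$

where $\mathcal M\subset\mathbb R^N$ is a compact submanifold, the losses $f_i$ are smooth, and $h$ is convex. Projection-based methods enforce agreement by averaging neighboring states and projecting the result onto $\mathcal M$. The method DSPGT (Anonymous, 2026) combines this step with dynamic smoothing and partial gradient tracking, and reaches generalized $\varepsilon$-stationarity in $\mathcal O(\varepsilon^{-3})$ rounds.

That guarantee assumes a common initial point. Its proof keeps the agents inside a tube whose radius is set by the reach of $\mathcal M$ and the spectral gap of the network. Outside the tube there is a real obstruction: a long cycle of agents can wind around a noncontractible loop and stay there (Markdahl, 2021). This affects phases, rotations, and real subspaces. Reshaped couplings avoid the problem on the circle and on $\mathrm{SO}(3)$, but their parameters depend on the number of agents or on the graph. We therefore ask: can the geometry be chosen from the spectral gap alone so that projected mixing works globally, and how much reach must be given up?

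We answer the first question for all compact connected manifolds, and the second, up to constants, for all that are not simply connected. We append smooth coordinates to $\mathcal M$, which leaves problem (1.1) unchanged but changes the averaging. The difficulty is uniformity in $n$. Any smooth coupling is quadratic at short range, and a large network has enough agents to form a stable chain of short edges. We show that on a network with a gap, such chains cannot carry enough of the energy.

Our contributions are:

- For every compact connected smooth $\mathcal M$ and every $\gamma\in(0,1]$, we construct one lift that has no spurious second-order critical point on any network with gap at least $\gamma$. Its reach-to-diameter ratio is at least $c_{\mathcal M}\sqrt\gamma$.
- If $\mathcal M$ is not simply connected, we prove that every embedding with this property has ratio below $64\sqrt\gamma$. Large reach helps the local theory, but here it prevents global convergence.
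- We derive a size-independent consensus rate, and extend the $\mathcal O(\varepsilon^{-3})$ rate of DSPGT to arbitrary starts. Both results use the lift, lazy weights, and vanishing perturbations.
- On the circle, $\mathrm{SO}(3)$, and real projective spaces, we give a closed-form invariant coupling with the same landscape property.

## 2 Related work and geometric context

**Local theory.** Decentralized Riemannian methods are commonly analyzed in a neighborhood of consensus (Chen et al., 2021; Hu & Deng, 2024; Deng & Hu, 2025). Agents that keep an extra Euclidean state can reach agreement by averaging that state (Sarlette & Sepulchre, 2009a). Our subject is the projected recursion itself, in which the mixed iterate lies on the manifold.

**Global results for a fixed embedding.** Spheres of dimension at least two synchronize on all connected graphs (Markdahl et al., 2018), as do the simply connected real Stiefel manifolds (McRae & Boumal, 2024). Markdahl (2021) proves that simple connectivity is necessary, using long cycles. Theorem 4.2 strengthens this obstruction to networks whose gap stays above an explicit constant as they grow. On the standard circle, regular graphs synchronize when their nontrivial normalized eigenvalues are small enough (Abdalla et al., 2022; McRae, 2025). Those results keep the sine coupling and require a large gap. We change the coupling and allow every positive gap.

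**Reshaped couplings.** The closest precedents are Sarlette & Sepulchre (2009b) on the circle and Tron et al. (2012) on $\mathrm{SO}(3)$. Both make long edges unstable, and we take this principle from them. Their designs depend on the network size or on the graph. Ours covers every compact connected manifold and depends on the network only through $\gamma$.

**Borrowed techniques.** Testing stability with global vector fields goes back to Lawson & Simons (1973). Elworthy & Rosenberg (1996) relate moment stability of stochastic flows to topology. Contraction of fractional distances appears in Le Page (1982), and our use of a truncated distance follows Hairer et al. (2011). We also use the exponential Morse weight of Witten (1982), the Hilbert embeddings of Schoenberg (1938), and the two-trajectory escape argument of Jin et al. (2017).

## 3 SYNCHRONIZING LIFTS AND PROJECTED MIXING

### 3.1 GEOMETRY, NETWORK, AND SYNCHRONIZATION

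All manifolds are compact, connected, $C^\infty$, without boundary, and of positive dimension. For a submanifold $\mathcal N\subset\mathbb R^D$, let $\mathcal P_{\mathcal N}$ be a measurable choice of nearest point. The *reach* $R$ is the largest radius within which nearest points are unique. With $\Delta$ the Euclidean diameter, set

$$\tau(\mathcal N)=R/\Delta .$$

A *mixing matrix* is a symmetric, entrywise nonnegative $W\in\mathbb R^{n\times n}$ with $W\mathbf 1=\mathbf 1$ and $n\ge2$. Its gap is $\mathrm{gap}(W)=1-\lambda_2(W)$, where $\lambda_2$ is the second largest eigenvalue. Matrices and projections act blockwise on $\mathbf z=(z_1,\dots,z_n)$, and $\hat z=n^{-1}\sum_iz_i$. The consensus potential is

$$\phi(\mathbf z)=\frac14\sum_{i,j}W_{ij}\|z_i-z_j\|^2,\qquad\text{and}\qquad \mathrm{gap}(W)\sum_i\|z_i-\hat z\|^2\le2\phi(\mathbf z).\tag{3.1}$$

**Definition 3.1 (Synchronizing submanifold).** *A submanifold $\mathcal N$ is $\gamma$-synchronizing if the following holds for every $n$ and every mixing matrix with $\mathrm{gap}(W)\ge\gamma$: each $\mathbf z\in\mathcal N^n$ with $\mathrm{grad}\,\phi(\mathbf z)=0$ and $\mathrm{Hess}\,\phi(\mathbf z)\succeq0$ satisfies $z_1=\cdots=z_n$.*

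A *lift* of $\mathcal M$ is $\mathcal N=\Phi(\mathcal M)$, where $\Phi(x)=(x,\Theta(x))$ and $\Theta$ is smooth. We regard $f_i$ and $h$ as functions of the first block. This preserves their Lipschitz constants, the convexity of $h$, and its proximal map. An agent can compute $\Phi(x_j)$ from $x_j$, so mixing the iterates needs no longer messages.

### 3.2 A FRACTIONAL COUPLING

Fix $\theta\in(0,1)$. For $r\in(0,1]$, define

$$\rho_r(t)=(r^2+t^2)^{\theta/2}-r^\theta.\tag{3.2}$$

This profile is quadratic below the scale $r$ and grows like $t^\theta$ above it. Appendix C constructs a stochastic flow $\xi_t$ on $\mathcal M$ that contracts $\mathbb E\|\xi_tx-\xi_ty\|^\theta$ by some time $T$. We choose $\Theta$ so that $\|\Theta(x)-\Theta(y)\|^2$ approximates a multiple of

$$\psi_\infty(x,y)=\int_0^T\mathbb E\,\rho_r(\|\xi_tx-\xi_ty\|)\,dt,\qquad r^\theta=c\gamma.\tag{3.3}$$

The flow is used only to design the lift, which is deterministic.

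### 3.3 DSPGT FROM AN ARBITRARY START

Assume that each $f_i$ has a Lipschitz gradient near the convex hull of the manifold, and that $h$ is convex and Lipschitz. Let $h_\mu$ be its Moreau envelope, $\bar f=n^{-1}\sum_if_i$, and $F_\mu=\bar f+h_\mu$. Algorithm 1 is the recursion of Anonymous (2026), run on $\mathcal N$ with lazy weights and added noise.

**Algorithm 1** Perturbed DSPGT on $\mathcal N$

**Require:** arbitrary $z_{i,0}\in\mathcal N$; budget $K$; sequences $\alpha_k,\mu_k,\nu_k$

1. Set $\widetilde W=I-\frac{\tau(\mathcal N)}4(I-W)$ and $s_{i,0}=\mathrm{grad}f_i(z_{i,0})$.
2. For $k=0,\dots,K-1$, draw $\zeta_{i,k}$ independently and uniformly from the unit ball of $\mathbb R^D$, and set
$$\begin{aligned}v_{i,k}&=\mathcal P_{T_{z_{i,k}}\mathcal N}(s_{i,k})+\mathrm{grad}\,h_{\mu_k}(z_{i,k}),\\ z_{i,k+1}&=\mathcal P_{\mathcal N}\Big(\sum\nolimits_j\widetilde W_{ij}z_{j,k}-\alpha_kv_{i,k}+\nu_k\zeta_{i,k}\Big),\\ s_{i,k+1}&=\sum\nolimits_j\widetilde W_{ij}s_{j,k}+\mathrm{grad}f_i(z_{i,k+1})-\mathrm{grad}f_i(z_{i,k}).\end{aligned}$$
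3. Return $z_{i,R_K}$, with an independent shared index $R_K$ uniform on $\mathcal I_K=\{\lceil K/2\rceil,\dots,K-1\}$.

As in that paper, a random $x\in\mathcal M$ is *generalized $\varepsilon$-stationary* if there are $y$ and $g\in\partial h(y)$ with $\|x-y\|\le\varepsilon$ almost surely and $\mathbb E\|\mathcal P_{T_x\mathcal M}(\nabla\bar f(x)+g)\|\le\varepsilon$.

## 4 LANDSCAPE AND CONVERGENCE GUARANTEES

**Theorem 4.1 (Synchronizing lifts).** *Let $\mathcal M\subset\mathbb R^N$ be a compact connected smooth submanifold, and let $\theta\in(0,1)$. There are $c,C>0$, depending only on $\mathcal M$ and $\theta$, such that for every $\gamma\in(0,1]$ there is a $\gamma$-synchronizing lift $\mathcal N_\gamma\subset\mathbb R^D$ with*

$$\tau(\mathcal N_\gamma)\ge c\sqrt\gamma,\qquad D\le C\gamma^{-2N/\theta}.$$

**Theorem 4.2 (Large reach creates traps).** *Let $\mathcal N$ be a compact connected smooth submanifold that is not simply connected. For every sufficiently large $n$, there is a mixing matrix $W\succeq I/2$ with*

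$$\mathrm{gap}(W)\ge\tau(\mathcal N)^2/4000$$

*for which $\phi$ has a nonconsensual local minimum. From a nonempty open set of starts, the iteration $\mathbf z\mapsto\mathcal P_{\mathcal N}(W\mathbf z)$ stays bounded away from consensus.*

Together, the two theorems determine the best possible reach.

**Corollary 4.3 (Reach–gap law).** *If $\mathcal M$ is not simply connected, then for every $\gamma\in(0,1]$,*

$$c_{\mathcal M}\sqrt\gamma\ \le\ \sup\tau(\mathcal N)\ \le\ 64\sqrt\gamma,$$

*where the supremum is over all $\gamma$-synchronizing embedded copies $\mathcal N$ of $\mathcal M$, in Euclidean spaces of any dimension.*

The proof of Theorem 4.1 produces a single vector field $X$ on $\mathcal M$ that gives negative curvature at every nonconsensual critical point. It is supported in finitely many disjoint coordinate balls. We write $e^{tX}$ for its flow, transported to the lift.

**Theorem 4.4 (Size-independent consensus).** *There are $b,k_0,C>0$, depending only on $\mathcal M$ and $\theta$, with the following property. Let $W\succeq I/2$ have gap at least $\gamma$, and let $\sigma_k$ be independent uniform signs shared by the agents. From any $\mathbf z_0\in\mathcal N_\gamma^n$, set*

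$$\mathbf z_{k+1}=e^{\sigma_k\nu_kX}\big(\mathcal P_{\mathcal N_\gamma}(W\mathbf z_k)\big),\qquad\nu_k^2=\frac b{k+k_0}.$$

*Then, for all $n$ and $k$,*

$$\mathbb E\Big[\frac1n\sum_i\|z_{i,k}-\hat z_k\|^2\Big]\le\frac{C\gamma^{-2/\theta}}{k+1}.$$

**Theorem 4.5 (DSPGT from every start).** *Run Algorithm 1 on a $\gamma$-synchronizing $\mathcal N$, with $\mathrm{gap}(W)\ge\gamma>0$ and the assumptions of Section 3.3. Fix $q\ge2/3$ and set*

$$\alpha_k=\alpha_0(k+1)^{-1/3},\qquad\mu_k=\mu_0(k+1)^{-1/3},\qquad\nu_k=(k+1)^{-q}.$$

*There is $c_0>0$ such that, whenever $0<\alpha_0\le c_0\mu_0$, the agents reach consensus asymptotically with probability one from every start, and*

$$\mathbb E\max_i\|\mathrm{grad}F_{\mu_{R_K}}(z_{i,R_K})\|+\mathbb E\max_{i,j}\|z_{i,R_K}-z_{j,R_K}\|=\mathcal O(K^{-1/3}).$$

*If $\mathcal N$ is a lift of $\mathcal M$, the first block of each output is generalized $\varepsilon$-stationary for (1.1) after $\mathcal O(\varepsilon^{-3})$ rounds. Here $c_0$ and the implied constants may depend on the problem, $\mathcal N$, and the network, including $n$.*

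**Proof outline.** Three estimates give Theorem 4.1. First, the generator of the contracting flow decreases the energy of every edge much longer than $r$. At a second-order critical point, short edges must therefore carry a fixed fraction of $\phi$. Second, a dilation with a logarithmic cutoff shows that, at any critical point, a small ball carries only a small fraction of $\phi$. Third, the gap places all but $\mathcal O(\phi/\gamma)$ agents in one small ball. Each remaining agent has short-edge energy $\mathcal O(r^\theta)$. Hence

$$\phi\le\tfrac12\phi+C\,\frac{r^\theta}{\gamma}\,\phi,$$

which forces $\phi=0$ when $r^\theta=c\gamma$. The reach is at least of order $r^{\theta/2}$.

**Role of the gap in the lower bound.** For Theorem 4.2, we add a weak complete graph to a cycle. This raises the gap, and the added energy does not depend on the order of the agents. If a cycle edge is about to break, an agent from a slack part of the cycle can be moved into it. The move gains order $R^2$ and costs at most order $\gamma\Delta^2$. A minimizing wound configuration therefore has no such edge when $\gamma\le c\tau^2$.

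## 5 Explicit couplings

On some standard manifolds, the averaging in (3.3) is unnecessary.

**Proposition 5.1.** *Let $\mathcal M$ be the unit circle, $\mathrm{SO}(3)$, or a real projective space represented by rank-one projectors, with the Euclidean or Frobenius norm. For each $\theta\in(0,1)$ there is $c>0$ such that, if $0<r^\theta\le c\,\mathrm{gap}(W)$, every second-order critical point on $\mathcal M^n$ of*

$$\sum_{i,j}W_{ij}\big(r^2+\|x_i-x_j\|^2\big)^{\theta/2}$$

*is consensual.*

For example, one fixed analytic phase coupling has no spurious local minimum on a random cubic graph, with probability tending to one. Indeed, the normalized gap of such a graph exceeds $0.05$ with probability tending to one (Friedman, 2008).

The proposition also applies to rotation averaging with exact measurements $Q_{ij}=Z_iZ_j^\top$, because $\|Q_i-Q_{ij}Q_j\|=\|Z_i^\top Q_i-Z_j^\top Q_j\|$. With the loss $\rho_r$ and $r^\theta\le c\,\mathrm{gap}(W)$, that problem has no spurious local minimum on $\mathrm{SO}(3)^n$, without any rank relaxation.

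## 6 Conclusion and scope

A spectral gap suffices to remove all spurious consensus minima on any compact connected smooth manifold, once the embedding is chosen suitably. Without simple connectivity, the best reach-to-diameter ratio is $\Theta(\sqrt\gamma)$.

The results concern static undirected networks with a known lower bound on the gap. The general lift has no closed form, need not respect symmetries, and may be expensive to project onto. We count that projection as one oracle call. The networks in the lower bound are weighted and dense. Theorem 4.5 is not uniform in $n$, and its finite-horizon consensus bound holds in expectation. We report no experiments.

## A Notation and preliminaries

A vector field on $\mathcal M$ acts on functions of several points by moving all the points at once. We write $d=\|x-y\|$, which is comparable to geodesic distance. A bare $\rho$ means $\rho_r(d)$. In Appendices C–E and F.1, constants $c,C>0$ depend only on $\mathcal M$ and $\theta$, and may change between lines.

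We use four standard facts.

**Reach** (Federer, 1959, Theorem 4.18). A submanifold $\mathcal N$ has reach at least $R$ if and only if

$$\mathrm{dist}(z'-z,T_z\mathcal N)\le\frac{\|z'-z\|^2}{2R}\qquad\text{for all }z,z'\in\mathcal N.\tag{A.1}$$

Also $\tau\le1$, since otherwise the projection would retract the convex hull onto a closed manifold.

**Projection** (Leobacher & Steinicke, 2021). The map $\mathcal P_{\mathcal N}$ is smooth at distances below $R$. If $a$ is normal at $z$ and $\|a\|<R$, then $\mathcal P_{\mathcal N}(z+a)=z$ and

$$D\mathcal P_{\mathcal N}(z+a)=(I-\mathcal W_a)^{-1}\mathcal P_{T_z\mathcal N},\qquad\|\mathcal W_a\|\le\|a\|/R.\tag{A.2}$$

Here $\langle\mathcal W_av,v\rangle=\langle a,\mathrm{II}(v,v)\rangle$, with $\mathrm{II}$ the second fundamental form.

**Morse functions** (Morse, 1960). Every closed connected smooth manifold has a Morse function with exactly one local minimum.

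**Stochastic flows** (Kifer, 1988; Kunita, 1990). A Stratonovich equation with smooth coefficients on a closed manifold generates a flow $\xi_t$ of smooth diffeomorphisms. All moments of all $C^k$ norms of $\xi_t$ and $\xi_t^{-1}$ are bounded on bounded time intervals.

Finally, the profile (3.2) satisfies, uniformly in $r$,

$$\begin{gathered}\rho_r(t)\asymp t^2(r+t)^{\theta-2},\qquad t^\theta-r^\theta\le\rho_r(t)\le t^\theta,\\ \theta\rho_r(t)\le t\rho_r'(t)\le2\rho_r(t),\qquad|t^k\rho_r^{(k)}(t)|\le C_k\rho_r(t).\end{gathered}\tag{A.3}$$

These follow by scaling to $r=1$ and differentiating. In particular, $\rho_r(Ht)\le H^2\rho_r(t)$ for $H\ge1$, and $d^2\le C\rho$ on $\mathcal M^2$.

## B Proof of Theorem 4.2

Set $a=R/2$ and $\beta=a^2/(1000\Delta^2)=\tau^2/4000$. Let $L_{\rm cyc}$ be the Laplacian of the $n$-cycle, and define

$$W=I-\tfrac1{16}L_{\rm cyc}-\beta\big(I-n^{-1}\mathbf 1\mathbf 1^\top\big).$$

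This is a mixing matrix with $W\succeq I/2$ and gap at least $\beta$. With cyclic indices,

$$\phi=\frac S{32}+U,\qquad S=\sum_i\|z_{i+1}-z_i\|^2,\qquad U=\frac\beta{4n}\sum_{i,j}\|z_i-z_j\|^2.$$

The function $U$ is permutation invariant and at most $\beta n\Delta^2/4$. Replacing one point changes it by at most $\beta\Delta^2/2=a^2/2000$.

A closed polygon with vertices on $\mathcal N$ and sides shorter than $R$ projects to a loop in $\mathcal N$. The free homotopy class of this loop is locally constant in the vertices. Let $\mathcal C\subset\mathcal N^n$ be the compact set of polygons whose sides are at most $a$ and whose loop is noncontractible. It contains no consensual point.

For large $n\ge500$, sampling a smooth noncontractible loop gives a point of $\mathcal C$ with $S\le a^2$. Hence any minimizer $\mathbf z$ of $\phi$ on $\mathcal C$ satisfies

$$S(\mathbf z)\le a^2+8\beta n\Delta^2\le0.01\,na^2.$$

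Suppose that a side of $\mathbf z$, say $[z_1,z_2]$, has length exactly $a$. We make two changes.

*Deletion.* By averaging, some vertex $z_j$ with $j\notin\{1,2\}$ has adjacent squared side lengths summing to at most $0.021a^2$. Deleting it increases $S$ by at most $0.021a^2$, and the new side is shorter than $a$.

*Insertion.* Let $p$ be the projection of $(z_1+z_2)/2$, and let $u=(z_1+z_2)/2-p$. The vector $u$ is normal at $p$, and $\|u\|\le a/2$. By (A.1),

$$\|u\|^2=\frac12\sum_{l=1}^2\langle u,z_l-p\rangle\le\frac{\|u\|}{4R}\Big(\frac{a^2}2+2\|u\|^2\Big)\le\frac a8\|u\|.$$

Thus $\|z_1-p\|^2+\|z_2-p\|^2=a^2/2+2\|u\|^2\le17a^2/32$. Insert $p$ between $z_1$ and $z_2$.

Each change sweeps a triangle of diameter less than $R$ with vertices on $\mathcal N$, so it preserves the homotopy class. After relabeling, we obtain a point of $\mathcal C$ at which $\phi$ has changed by at most

$$\frac1{32}\Big(0.021-\frac{15}{32}\Big)a^2+\frac{a^2}{2000}<0.$$

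This contradicts minimality. Every minimizer is therefore interior to $\mathcal C$, and is a local minimum on $\mathcal N^n$.

By compactness, there is $e>\min_{\mathcal C}\phi$ such that no polygon in $\mathcal T=\{\mathbf z\in\mathcal C:\phi<e\}$ has a side of length $a$. The set $\mathcal T$ is open, and is relatively closed in $\{\phi<e\}$. For $\mathbf z\in\mathcal T$, each block of $(I-W)\mathbf z$ has norm at most $a/8+\beta\Delta<R$. The path

$$t\mapsto\mathcal P_{\mathcal N}\big(\mathbf z-t(I-W)\mathbf z\big),\qquad0\le t\le1,$$

is therefore continuous. Inequality (F.1) below, applied to $I-t(I-W)$, shows that $\phi\le\phi(\mathbf z)$ along it. The path stays in $\mathcal T$, so $\mathcal T$ is invariant. □

## C A flow that contracts fractional distances

For smooth fields $X_0,X$, let $\xi_t$ solve $d\xi_t=X_0(\xi_t)\,dt+\sqrt2X(\xi_t)\circ dB_t$. The two-point semigroup $\mathsf P_tG(x,y)=\mathbb E\,G(\xi_tx,\xi_ty)$ has generator $\mathcal L=X_0+X^2$.

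**Lemma C.1.** *There are $X_0$, $X$, and $T>0$ such that $\mathsf P_Td^\theta\le\frac14d^\theta$ on $\mathcal M^2$.*

*Proof.* **Step 1: the fields.** Let $V$ be a Morse function whose only local minimum is $p_0$. Choose disjoint Morse charts in which $V=V(p)+(|w|^2-|u|^2)/2$. Choose an auxiliary metric, with norm $|\cdot|$, that is Euclidean in these charts. Set $X_0=-\nabla V$ in this metric, so that $X_0=(u,-w)$ in each chart.

Every critical point $p\ne p_0$ has at least one $u$-coordinate. Let $\chi_p\in[0,1]$ be a cutoff supported in its chart and equal to one near $p$. Fix $\vartheta\in(\theta,1)$, and for $A\ge1$ set

$$S=\sum_{p\ne p_0}\chi_p\,\partial_{u_1},\qquad X=\sqrt{\vartheta/A}\;S.$$

**Step 2: tangent vectors contract.** Extend the fields to $T\mathcal M$ by differentiating their flows, and put $\ell(x,v)=\log|v|$. The functions $X_0\ell$, $S\ell$, and $S^2\ell$ are homogeneous of degree zero in $v$, hence bounded. For $\lambda\in\{0,\theta\}$, let $G_\lambda=e^{AV}|v|^\lambda$. Then

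$$\frac{\mathcal LG_\lambda}{G_\lambda}=-A|\nabla V|^2+\vartheta A(SV)^2+b_\lambda\le-A(1-\vartheta)|\nabla V|^2+b_\lambda,$$

where

$$b_\lambda=\lambda X_0\ell+\vartheta S^2V+2\vartheta\lambda(SV)(S\ell)+\frac\vartheta A\big(\lambda^2(S\ell)^2+\lambda S^2\ell\big)$$

is bounded uniformly in $A\ge1$.

Near $p\ne p_0$ we have $S\ell=0$, $S^2V=-1$, and $X_0\ell\le1$. Thus $b_\lambda\le\theta-\vartheta<0$ there. Near $p_0$ we have $S=0$ and $b_\lambda=-\lambda$. Outside these neighborhoods, $|\nabla V|$ is bounded below. We can therefore fix $A$ so large that

$$\mathcal LG_\theta\le-cG_\theta\ \text{ everywhere},\qquad\mathcal LG_0<0\ \text{ on }\mathcal M\setminus\{p_0\}.$$

By the first inequality, $e^{ct}G_\theta(\xi_tx,D\xi_tv)$ is a nonnegative supermartingale. Hence

$$\mathbb E\|D\xi_tv\|^\theta\le Ce^{-ct}\|v\|^\theta.\tag{C.1}$$

By the second inequality and Dynkin's formula, the trajectory from any point almost surely enters a small coordinate ball around $p_0$. In that ball $X=0$ and $X_0=-w$. Thus $\xi_tx\to p_0$ almost surely, for each $x$.

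**Step 3: pairs contract.** By (C.1), choose $T_0$ with $\mathbb E\|D\xi_{T_0}v\|^\theta\le\|v\|^\theta/8$. For nearby points, write $y=\exp_xv$ with $\|v\|\le2d$. Taylor's formula and subadditivity of $t^\theta$ give

$$\mathsf P_{T_0}d^\theta\le\tfrac14d^\theta+Cd^{2\theta}\le\tfrac12d^\theta\qquad\text{when }d\le\delta,$$

for a small $\delta>0$. Put $e=\min\{d,\delta\}^\theta$. Then $\mathsf P_{T_0}e\le e$ everywhere, and $\mathsf P_{T_0}e\le e/2$ where $d\le\delta$.

The continuous functions $\mathsf P_{kT_0}e$ decrease in $k$, and tend to zero pointwise by Step 2. Dini's theorem makes the convergence uniform. For some $k$ we thus have $\mathsf P_{kT_0}e\le e/2$ everywhere. Iterating and using $e\asymp d^\theta$ proves the lemma. □

## D The landscape inequality

### D.1 A logarithmic dilation

For $\kappa\in(0,1)$, let $t_\kappa=\kappa e^{-2/\kappa}$. Choose a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,t_\kappa]$, $\chi=0$ on $[\kappa,\infty)$, and $|t\chi'(t)|\le\kappa$. For $o\in\mathcal M$, define

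$$\chi_x=\chi(\|x-o\|),\qquad Y(x)=\chi_x\,\mathcal P_{T_x\mathcal M}(x-o),\qquad\mathcal B=\{x\in\mathcal M:\|x-o\|\le t_\kappa\}.$$

The $C^1$ norm of $Y$ is bounded uniformly in $o$ and $\kappa$.

**Lemma D.1.** *For every smooth $F:\mathcal M\to\mathbb R^N$ and all $x,y\in\mathcal M$,*

$$\big\|YF(x)-YF(y)-\min\{\chi_x,\chi_y\}\big(F(x)-F(y)\big)\big\|\le C\kappa\|F\|_{C^3}\,d.$$

*Proof.* Assume $\|y-o\|\le\|x-o\|$, so that the minimum is $\chi_x$. With $G(x)=DF(x)[\mathcal P_{T_x\mathcal M}(x-o)]$, the expression inside the norm equals

$$\chi_x\big((G-F)(x)-(G-F)(y)\big)+(\chi_x-\chi_y)G(y).$$

The first term vanishes unless both points are within $\kappa$ of $o$. Since $D(G-F)(o)=0$ and $\|G-F\|_{C^2}\le C\|F\|_{C^3}$, integration along a shortest geodesic bounds it by $C\kappa\|F\|_{C^3}d$. The second term is zero if $y=o$. Otherwise its norm is at most

$$\kappa\log\frac{\|x-o\|}{\|y-o\|}\cdot\|F\|_{C^1}\|y-o\|\le\kappa\|F\|_{C^1}d.\qquad\square$$

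Suppose that $H\ge1$ bounds $\|F\|_{C^3}$, and that $t=\|F(x)-F(y)\|$ lies in $[d/H,Hd]$. Lemma D.1 and (A.3) give

$$Y\rho_r(t)\ge\rho_r'(t)\big(\min\{\chi_x,\chi_y\}\,t-C\kappa Hd\big)\ge\theta H^{-2}\rho\,\mathbf 1_{\mathcal B\times\mathcal B}-C\kappa H^4\rho.\tag{D.1}$$

### D.2 From pair estimates to networks

Call a family $(\psi_r)_{0<r\le r_0}$ of smooth functions on $\mathcal M^2$ *admissible* if there are constants $C_1\ge c_1>0$ and an operator $\mathcal L=X_0+\sum_aX_a^2$, all independent of $r$, such that

$$c_1\rho\le\psi_r\le C_1\rho,\tag{D.2}$$

$$\mathcal L\psi_r\le-c_1\rho+C_1\min\{\rho,r^\theta\},\tag{D.3}$$

$$Y\psi_r\ge c_1\rho\,\mathbf 1_{\mathcal B\times\mathcal B}-C_1(\kappa+r)\rho\qquad\text{for all }o,\kappa.\tag{D.4}$$

**Proposition D.2 (Landscape inequality).** *For an admissible family, there are $c,C>0$ such that the following holds whenever $\gamma\in(0,1]$, $r^\theta\le c\gamma$, and $\mathrm{gap}(W)\ge\gamma$. Put $\phi=\frac14\sum_{i,j}W_{ij}\psi_r(x_i,x_j)$. For every $\mathbf x\in\mathcal M^n$, there is a vector field $Z$ with $\|Z\|_\infty\le C$ and*

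$$\sum_aX_a^2\phi(\mathbf x)+Z\phi(\mathbf x)\le-c\,\phi(\mathbf x).\tag{D.5}$$

*In particular, every second-order critical point of $\phi$ is consensual.*

*Proof.* Let $\rho_{ij}=\rho_r(\|x_i-x_j\|)$ and $E=\sum_{i,j}W_{ij}\rho_{ij}$, so that $E\asymp\phi$. Fix $\kappa=c_1^2/(8C_1^2)$, and assume $r\le\kappa$.

Let $o$ be a nearest point of $\mathcal M$ to $\hat x$. Then $\|x_i-o\|\le2\|x_i-\hat x\|$. Apply (3.1) in $\mathbb R^N$ and use $d^2\le C\rho$. The number of agents outside $\mathcal B$ satisfies

$$n_{\rm out}\le\frac4{t_\kappa^2}\sum_i\|x_i-\hat x\|^2\le\frac{CE}{\gamma t_\kappa^2}.$$

Let $E_{\rm in}$ be the part of $E$ from pairs with both points in $\mathcal B$. The rows and columns of $W$ sum to one, so

$$\sum_{i,j}W_{ij}\min\{\rho_{ij},r^\theta\}\le E_{\rm in}+2r^\theta n_{\rm out}.$$

Summing (D.3) and (D.4) over the pairs gives

$$4\mathcal L\phi\le-c_1E+C_1E_{\rm in}+\frac{Cr^\theta}{\gamma t_\kappa^2}E,\qquad4Y\phi\ge c_1E_{\rm in}-2C_1\kappa E.$$

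With $Z=X_0-(C_1/c_1)Y$, the terms in $E_{\rm in}$ cancel:

$$4\Big(\sum_aX_a^2+Z\Big)\phi\le-\Big(\frac{3c_1}4-\frac{Cr^\theta}{\gamma t_\kappa^2}\Big)E.$$

Since $t_\kappa$ is fixed, this proves (D.5) when $r^\theta/\gamma$ is small enough.

At a second-order critical point, $Z\phi=0$. Each $X_a^2\phi$ equals the Hessian quadratic form at $(X_a(x_i))_i$, and is therefore nonnegative. Hence $\phi=0$. The gap is positive, so all agents agree. □

## E Construction of the couplings

### E.1 Proof of Theorem 4.1

Take $X_0$, $X$, and $T$ from Lemma C.1, and define $\psi_\infty$ by the integral in (3.3). For now, $r$ is a free small parameter.

**Step 1: admissibility.** Let $H_t=1+\|\xi_t\|_{C^5}+\mathrm{Lip}(\xi_t)+\mathrm{Lip}(\xi_t^{-1})$. The moment bounds of Appendix A justify differentiation under the expectation. By (A.3),

$$H_t^{-2}\rho\le\rho_r(\|\xi_tx-\xi_ty\|)\le H_t^2\rho,$$

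which gives (D.2). Averaging (D.1) with $F=\xi_t$ gives (D.4).

Kolmogorov's equation gives $\mathcal L\psi_\infty=\mathsf P_T\rho-\rho$. If $d^\theta\ge2r^\theta$, then Lemma C.1 and (A.3) yield

$$\mathsf P_T\rho\le\mathsf P_Td^\theta\le\tfrac14d^\theta\le\tfrac12\rho.$$

Otherwise $\rho\le2r^\theta$ and $\mathsf P_T\rho\le C\rho$. This proves (D.3).

We also need a fourth-derivative bound. For $u=\xi_tx-\xi_ty$ and $j\le4$, we have $\|X^ju\|\le CH_td\le CH_t^2\|u\|$. The chain rule and (A.3) then give

$$|X^4\psi_\infty|\le C\rho.\tag{E.1}$$

**Step 2: Hilbert features.** For a constant $c_\theta>0$,

$$\rho_r(t)=c_\theta\int_0^\infty(1-e^{-\lambda t^2})\,e^{-\lambda r^2}\lambda^{-1-\theta/2}\,d\lambda.$$

Writing each Gaussian as a Fourier integral gives a positive measure $\pi_r$ on $\mathbb R^N$ with

$$\rho_r(\|u\|)=\int(1-\cos\langle\omega,u\rangle)\,d\pi_r,\qquad\int\|\omega\|^{2k}d\pi_r=C_kr^{\theta-2k}\quad(k\ge1).$$

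Set $\Gamma(u)=(e^{i\langle\cdot,u\rangle}-1)/\sqrt2\in L^2(\pi_r)$, viewed as a real Hilbert space. Then $\|\Gamma(u)-\Gamma(u')\|^2=\rho_r(\|u-u'\|)$, and $\|D^k\Gamma\|\le C_kr^{\theta/2-k}$ for $k\ge1$.

Let $\Theta_\infty(x)=\Gamma(\xi_tx)$, regarded as a square-integrable function of $t\in[0,T]$ and the Brownian path. By the chain rule and the moment bounds,

$$\|\Theta_\infty(x)-\Theta_\infty(y)\|^2=\psi_\infty(x,y),\qquad\|\Theta_\infty\|_{C^k}\le C_kr^{\theta/2-k}\quad(k\ge1).\tag{E.2}$$

**Step 3: finitely many features.** Using $\mathcal P_{\mathcal M}$ and a fixed cutoff, extend $\Theta_\infty$ to a periodic function on a cube containing $\mathcal M$. Its Fourier coefficient at $j\in\mathbb Z^N\setminus\{0\}$ has norm at most $C_kr^{-k}|j|^{-k}$. Let $\Theta_1$ be the truncation to $|j|\le r^{-2}$. Taking $k=2N+16$ gives

$$\|\Theta_1-\Theta_\infty\|_{C^5}\le Cr^{k-10-2N}=Cr^6.$$

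The values of $\Theta_1$ span a space of dimension at most $Cr^{-2N}$.

Put $\psi_1=\|\Theta_1(x)-\Theta_1(y)\|^2$. The difference $\psi_1-\psi_\infty$ is the inner product of the increments of $\Theta_1-\Theta_\infty$ and $\Theta_1+\Theta_\infty$. Leibniz's rule gives

$$|\mathcal D(\psi_1-\psi_\infty)|\le Cr^6r^{-5}d^2\le Cr\rho,\qquad\mathcal D\in\{\mathrm{id},\mathcal L,Y,X^4\}.$$

Hence $\psi_1$ is admissible for small $r$, and satisfies (E.1).

Define $\Phi(x)=(x,\sqrt\Lambda\,\Theta_1(x))$, whose squared distance is $\psi=d^2+\Lambda\psi_1$. We have $|\mathcal Ld^2|+|X^4d^2|\le Cd^2\le C\rho$, and Lemma D.1 gives $Yd^2\ge-C\kappa\rho$. For a large $\Lambda$ independent of $r$, the family $\psi$ is therefore admissible and satisfies (E.1).

Now set $r^\theta=c\gamma$. By Proposition D.2, $\mathcal N_\gamma=\Phi(\mathcal M)$ is $\gamma$-synchronizing. Its ambient dimension is at most $C\gamma^{-2N/\theta}$.

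**Step 4: reach.** Let $\mathsf n$ be the distance from $\Phi(y)-\Phi(x)$ to the tangent space at $\Phi(x)$. If $d\ge r$, then $\psi\ge cr^\theta$, so

$$\mathsf n\le\sqrt\psi\le Cr^{-\theta/2}\psi.$$

If $d\le r$, then $\psi\ge cr^{\theta-2}d^2$. Taylor's formula and (E.2) give

$$\mathsf n\le Cr^{\theta/2-2}d^2\le Cr^{-\theta/2}\psi.$$

By (A.1), the reach is at least $cr^{\theta/2}$. By (D.2), the diameter is at most $C$. Thus $\tau(\mathcal N_\gamma)\ge c\sqrt\gamma$. □

### E.2 Proof of Proposition 5.1

If two lines in $\mathbb R^{m+1}$ make an angle $\omega$, their projectors are at distance $d=\sqrt2\sin\omega$. The circle and $\mathrm{SO}(3)$ are the cases $m=1$ and $m=3$, with distances $2\sin\omega$ and $2\sqrt2\sin\omega$. After rescaling, it suffices to treat projective space.

We show that $\psi_r=\rho$ is admissible. Condition (D.2) is immediate, and (D.4) follows from (D.1) with $F=\mathrm{id}$.

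Let $X_A$ be the field induced by the linear flow $e^{tA}$. Set $\mathcal L=\sum_AX_A^2$, summed over a Frobenius-orthonormal basis of matrices. The sum does not depend on the basis.

A function of $\omega$ is a function of the Gram entries of two representatives $p,p'$, homogeneous of degree zero. Using the elementary matrices, one finds that $\mathcal L$ multiplies each Gram entry by $2m+4$. These first-order terms cancel by Euler's identity. The second-order coefficients are the inner products of $2pp^\top$, $2p'p'^\top$, and $pp'^\top+p'p^\top$, which depend only on the Gram entries. The action of $\mathcal L$ on functions of $\omega$ is therefore independent of $m$.

For $m=1$, scalar and skew matrices preserve $\omega$. In the angular coordinate $\varphi$, the other two fields are $2^{-1/2}\cos(2\varphi)\partial_\varphi$ and $-2^{-1/2}\sin(2\varphi)\partial_\varphi$. They give $\mathcal Lf(\omega)=2\sin^2\!\omega\,f''(\omega)$. Consequently,

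$$\mathcal L\rho=2d^2\rho_r''(d)\cos^2\omega-2d\rho_r'(d)\sin^2\omega.$$

We have $d\rho_r'(d)\ge\theta\rho$, and $d^2\rho_r''(d)/\rho\to\theta(\theta-1)<0$ as $d/r\to\infty$. Hence $\mathcal L\rho\le-c\rho$ for $d\ge Cr$. For $d\le Cr$, (A.3) gives $\mathcal L\rho\le C\rho$ and $\rho\le Cr^\theta$. This proves (D.3), and Proposition D.2 applies. □

## F Convergence analysis

Let $W\succeq I/2$ and $L=I-W$. For $\mathbf z\in\mathcal N^n$, put $\mathbf z^+=\mathcal P_{\mathcal N}(W\mathbf z-\mathbf u)$ and $\boldsymbol\delta=\mathbf z^+-\mathbf z$. Comparing $\mathbf z^+$ with the feasible point $\mathbf z$ gives $\|\boldsymbol\delta\|^2+2\langle\boldsymbol\delta,L\mathbf z+\mathbf u\rangle\le0$. Since $\phi=\frac12\langle\mathbf z,L\mathbf z\rangle$,

$$\phi(\mathbf z^+)\le\phi(\mathbf z)-\tfrac14\|\boldsymbol\delta\|^2-\langle\mathbf u,\boldsymbol\delta\rangle.\tag{F.1}$$

The optimality condition for the projection also shows that

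$$\boldsymbol\delta+L\mathbf z+\mathbf u\ \text{ is normal at }\mathbf z^+.\tag{F.2}$$

### F.1 Proof of Theorem 4.4

Let $\mathbf z^+=\mathcal P_{\mathcal N_\gamma}(W\mathbf z_k)$ and $\mathbf g=\mathrm{grad}\,\phi(\mathbf z^+)$. Since $L\mathbf z^+=(\boldsymbol\delta+L\mathbf z_k)-W\boldsymbol\delta$, (F.2) gives $\|\mathbf g\|\le\|\boldsymbol\delta\|$. Hence

$$\phi(\mathbf z^+)\le\phi(\mathbf z_k)-\tfrac14\|\mathbf g\|^2.$$

Because $\|D\Phi\|\le Cr^{\theta/2-1}$, inequality (D.5) gives

$$X^2\phi(\mathbf z^+)\le-c\phi(\mathbf z^+)+C\sqrt n\,r^{\theta/2-1}\|\mathbf g\|.$$

The maps $e^{tX}$, $|t|\le1$, are uniformly Lipschitz on $\mathcal M$. By (E.1) for $\psi$ and (A.3), the fourth derivative of $t\mapsto\phi(e^{tX}\mathbf z^+)$ is bounded by $C\phi(\mathbf z^+)$ on this interval. Averaging Taylor's formula over the sign removes the odd terms. For small $\nu_k$, Young's inequality now gives a constant $c_2>0$ with

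$$\begin{aligned}\mathbb E[\phi(\mathbf z_{k+1})\mid\mathbf z_k]&\le(1-c_2\nu_k^2)\phi(\mathbf z^+)+\tfrac18\|\mathbf g\|^2+Cnr^{\theta-2}\nu_k^4\\&\le(1-c_2\nu_k^2)\phi(\mathbf z_k)+Cnr^{\theta-2}\nu_k^4.\end{aligned}$$

Take $b=2/c_2$ and $k_0\ge4$ large. Then $a_k=\mathbb E\phi(\mathbf z_k)/n$ satisfies $a_0\le C$ and

$$a_{k+1}\le\Big(1-\frac2{k+k_0}\Big)a_k+\frac{Cr^{\theta-2}}{(k+k_0)^2}.$$

Induction gives $a_k\le Cr^{\theta-2}/(k+k_0)$. Apply (3.1) and $r^{\theta-2}=C\gamma^{1-2/\theta}$. □

### F.2 Proof of Theorem 4.5

Replacing $W$ by $\widetilde W$ multiplies $\phi$ by a positive constant, so it preserves second-order critical points. From now on, $W$, $L$, and $\phi$ refer to $\widetilde W$. Thus $W\succeq I/2$, and every block of $L\mathbf z$ has norm at most $R/4$. Constants may now depend on the instance and the schedules, but not on $k$ or $K$. Constants that multiply $\alpha_k/\mu_k\le c_0$ do not depend on the schedules. We take $K$ large.

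The tracker satisfies $\hat s_k=n^{-1}\sum_i\mathrm{grad}f_i(z_{i,k})$. With $\boldsymbol\delta_k=\mathbf z_{k+1}-\mathbf z_k$, its error $t_k=\|\mathbf s_k-\mathbf 1\otimes\hat s_k\|$ obeys

$$t_{k+1}\le\lambda_2(W)\,t_k+C\|\boldsymbol\delta_k\|.\tag{F.3}$$

Hence $\mathbf s_k$ and $\mathbf v_k$ are bounded, and $\mathbf u_k=\alpha_k\mathbf v_k-\nu_k\boldsymbol\zeta_k$ is $\mathcal O(\alpha_k)$. Write $\phi_k=\phi(\mathbf z_k)$. From (F.1), (F.2), and Lipschitz continuity of the tangent projector,

$$\phi_{k+1}\le\phi_k-\tfrac18\|\boldsymbol\delta_k\|^2+C\alpha_k^2,\qquad\|\mathrm{grad}\,\phi(\mathbf z_k)+\mathcal P_{T_{\mathbf z_k}}\mathbf u_k\|\le C\|\boldsymbol\delta_k\|.\tag{F.4}$$

**Step 1: an absorbing neighborhood.** By (A.1), the normal parts of the blocks of $L\mathbf z$ have norms summing to at most $2\phi/R$. Therefore

$$\langle\mathrm{grad}\,\phi,\mathbf z-\mathbf 1\otimes\hat z\rangle\ge2\phi\big(1-\max\nolimits_i\|z_i-\hat z\|/R\big).$$

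Together with (3.1), this gives $\phi_*>0$ such that

$$\|\mathrm{grad}\,\phi\|^2\ge c\phi\qquad\text{when }\phi\le\phi_*.\tag{F.5}$$

On that set, (F.4) gives $\phi_{k+1}\le(1-c)\phi_k+C\alpha_k^2$. So if $\phi_k\le\phi_*$ at a sufficiently large $k$, then for all $j\ge k$,

$$\phi_j\le\min\{\phi_*,\ (1-c)^{j-k}\phi_*+C\alpha_j^2\}.\tag{F.6}$$

**Step 2: entry into the neighborhood.** Let $\mathcal A_K$ be the event that $\phi_k\le\phi_*$ for some $k\in[K/8,K/4]$. We prove

$$\mathbb P(\mathcal A_K^c)=\mathcal O(K^{-2/3}\log^2K).\tag{F.7}$$

*Linearization.* Let $\mathcal Z$ be the compact set of critical points with $\phi\ge\phi_*$. Fix $\mathbf z_*\in\mathcal Z$, with tangent projector $P_*$. The vector $-L\mathbf z_*$ is normal, so $\mathbf z_*$ is fixed by projected mixing. Let $\mathcal W$ be the block operator in (A.2) for this normal vector, and put $B=I-\mathcal W$. The spectrum of $B$ lies in $[3/4,5/4]$.

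The Hessian of $\phi$ is $H=P_*LP_*-\mathcal W$. On the tangent space, the derivative of projected mixing is

$$A=B^{-1}P_*WP_*=I-B^{-1}H.$$

It is self-adjoint and positive definite for the norm $|w|^2=\langle w,Bw\rangle$. By hypothesis $H$ has a negative eigenvalue. By compactness, the top eigenvalue of $A$ is at least $1+2\lambda$, with $\lambda>0$ uniform on $\mathcal Z$.

Set $\lambda'=\lambda/(n\dim\mathcal N+1)$. Some interval $(a,a+\lambda')\subset[1+\lambda,1+2\lambda]$ contains no eigenvalue. For an ambient vector $w$, let $w^+$ and $w^-$ be the components of $P_*w$ in the eigenspaces above and below this interval.

*Two trajectories.* Let $\ell=\lceil C_2\log K\rceil$, with $C_2$ large. Call a block starting at $k\in[K/8,K/4]$ *quiet* if

$$\sum_{j=k}^{k+\ell-1}\|\boldsymbol\delta_j\|^2\le\beta^2/\ell.$$

The path length of a quiet block is at most $\beta$. We claim that, given the past and $\phi_k>\phi_*$, the block fails to be quiet with probability at least a constant $p>0$.

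Fix a small $\eta>0$. By (F.4) and compactness, we can choose $\beta\le\eta$ so that such a block can be quiet only if $\mathbf z_k$ is within $\eta$ of some $\mathbf z_*\in\mathcal Z$. In that case, compare two runs that use $\boldsymbol\zeta_k$ and $-\boldsymbol\zeta_k$, and share all other noise. Suppose that both are quiet, and let $w_j$ be the difference of their iterates.

Both runs stay within $2\eta$ of $\mathbf z_*$, so $\|w_j-P_*w_j\|\le C\eta\|w_j\|$. By (A.2),

$$w_{k+1}=2\nu_k\big(B^{-1}P_*\boldsymbol\zeta_k+\mathcal O(\eta+\alpha_k+\nu_k)\big).$$

With probability at least $2p$, the vector $y=B^{-1}P_*\boldsymbol\zeta_k$ satisfies $|y^+|\ge|y^-|+c$. Indeed, this holds for $\boldsymbol\zeta_k$ in a ball of fixed radius around $Be/(2\|Be\|)$, where $e$ is a top eigenvector of $A$. For such noise, $|w_{k+1}^+|\ge\max\{|w_{k+1}^-|,c\nu_k\}$.

Within the block, the two trackers at time $j$ differ by at most $C\ell\max_{l\le j}\|w_l\|$. The smoothing gradients differ by at most $C(1+1/\mu_j)\|w_j\|$. Thus, for $j>k$,

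$$|P_*w_{j+1}-AP_*w_j|\le\big(C\eta+Cc_0+o(1)\big)\max_{l\le j}\|w_l\|,$$

where $o(1)$ refers to $K\to\infty$.

Suppose inductively that $|w_l^+|\ge|w_l^-|$ and that $|w_l^+|$ is nondecreasing up to time $j$. For small $\eta$ and $c_0$, the last error is at most $\frac{\lambda'}2|w_j^+|$. Therefore

$$|w_{j+1}^+|\ge(a+\lambda'/2)|w_j^+|\ge|w_{j+1}^-|,$$

which continues the induction. We obtain $|w_{k+\ell}^+|\ge c\nu_k(1+\lambda)^{\ell-1}$. For large $C_2$, this contradicts boundedness of $\mathcal N$. At least one of the two runs is therefore not quiet. They have the same law, and the claim follows.

*Counting blocks.* By (F.4), $\sum_{j<K}\|\boldsymbol\delta_j\|^2\le CK^{1/3}$. The interval $[K/8,K/4]$ contains at least $K/(10\ell)$ disjoint blocks. Each contributes at least $p\beta^2\ell^{-1}\mathbb P(\mathcal A_K^c)$ to the expectation of this sum. This proves (F.7). With (F.6), it also proves almost sure consensus.

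**Step 3: the rate on $\mathcal A_K$.** For $k\ge K/3$, (F.6) and (F.4) give $\phi_k\le C\alpha_k^2$ and $\|\boldsymbol\delta_k\|\le C\alpha_k$. For $k\in\mathcal I_K$, (F.3) then gives $\|s_{i,k}-\mathrm{grad}\bar f(z_{i,k})\|\le C\alpha_k$. Let $\mathbf q_k$ stack the vectors $\mathrm{grad}F_{\mu_k}(z_{i,k})$. Since $\nu_k\le C\alpha_k^2$,

$$\mathbf u_k=\alpha_k\mathbf q_k+\mathcal O(\alpha_k^2).$$

Define $\Psi_k(\mathbf z)=\phi(\mathbf z)/\alpha_k+\sum_iF_{\mu_k}(z_i)$. Smoothness and (A.1) give

$$F_\mu(z')\le F_\mu(z)+\langle\mathrm{grad}F_\mu(z),z'-z\rangle+C(1+1/\mu)\|z'-z\|^2.$$

Combining this with (F.1), for small $c_0$,

$$\Psi_k(\mathbf z_{k+1})\le\Psi_k(\mathbf z_k)-\frac{\|\boldsymbol\delta_k\|^2}{8\alpha_k}+C\alpha_k^3.$$

Passing from $\Psi_k$ to $\Psi_{k+1}$ at $\mathbf z_{k+1}$ costs at most

$$(\alpha_{k+1}^{-1}-\alpha_k^{-1})\phi_{k+1}+C(\mu_k-\mu_{k+1})=\mathcal O(K^{-4/3}).$$

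The values $\Psi_k(\mathbf z_k)$ are bounded, and $\sum_{k\in\mathcal I_K}\alpha_k^3\le C$. Summing and using the second inequality in (F.4) gives

$$\sum_{k\in\mathcal I_K}\alpha_k\big\|\alpha_k^{-1}\mathrm{grad}\,\phi(\mathbf z_k)+\mathbf q_k\big\|^2\le C.\tag{F.8}$$

We separate the two terms with a differential form of the Jensen argument in Anonymous (2026). The bound on normal parts from Step 1 and monotonicity of $\nabla h_{\mu_k}$ give

$$\langle\mathrm{grad}\,\phi(\mathbf z_k),\mathbf q_k\rangle\ge\frac12\sum_{i,j}W_{ij}\big\langle z_{i,k}-z_{j,k},\nabla F_{\mu_k}(z_{i,k})-\nabla F_{\mu_k}(z_{j,k})\big\rangle-C\phi_k\ge-C\phi_k.$$

By (F.5), the squared norm in (F.8) is at least

$$c\phi_k/\alpha_k^2-C\phi_k/\alpha_k+\|\mathbf q_k\|^2\ge\|\mathbf q_k\|^2$$

for large $K$. On $\mathcal A_K$, the average of $\|\mathbf q_k\|^2$ over $\mathcal I_K$ is thus $\mathcal O(K^{-2/3})$, and the disagreement is $\mathcal O(K^{-1/3})$. On $\mathcal A_K^c$ both quantities are bounded. Cauchy–Schwarz and (F.7) give the stated expectation bound.

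**Step 4: the original problem.** Suppose that $\mathcal N=\Phi(\mathcal M)$, and write an output as $z=\Phi(x)$, with $\mu=\mu_{R_K}$. Take $y=\mathrm{prox}_{\mu h}(x)$ and $g=\nabla h_\mu(x)\in\partial h(y)$. Then $\|x-y\|\le\mathrm{Lip}(h)\,\mu=\mathcal O(K^{-1/3})$. The chain rule gives

$$\|\mathcal P_{T_x\mathcal M}(\nabla\bar f(x)+g)\|\le\|D\Phi(x)\|\,\|\mathrm{grad}F_\mu(z)\|.$$

Hence $K=\mathcal O(\varepsilon^{-3})$ suffices at every agent. □
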